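\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{titlesec}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\Alph{subsection}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}[block]{\large}{\thesubsection.}{1em}{}
\DeclareMathOperator{\grad}{grad}

\title{\textbf{A Short Convergence Proof for\\ Integral Control on Lie Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this note, we give a short proof of the theorem of Zhang, Sarlette and Ling on PI and PID control of fully actuated first- and second-order integrators on Lie groups, under a constant input bias. The error function is assumed to have compact sublevel sets, a single local minimum, and its other critical values bounded away from that minimum. A change of variable removes the bias and turns the integrator of either loop into the same low-pass filter of the velocity. The energy balance then takes one line per loop, with no weight to tune and no square to complete. One argument gives, for both loops, convergence to the critical set, asymptotic stability of the target alone, and an explicit estimate of its basin. The PID gains need only satisfy $k_i\le k_d$, where the original result required $k_i<k_d$.
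\end{abstract}

\section{INTRODUCTION}

Attitudes and poses of rigid bodies are elements of Lie groups. Proportional action on such a space is the gradient of an error function, and Proportional-Derivative (PD) control converges for a simple reason: the total energy decreases \cite{Kod}. Integral action is harder to define, since configuration errors cannot be summed. Zhang, Sarlette and Ling \cite{ZSL} proposed to integrate the P or PD command, which lies in the Lie algebra; Maithripala and Berg \cite{MB} independently developed another intrinsic PID controller. The main result of \cite{ZSL}, its Propositions 1 and 2, is that the resulting PI and PID loops reject a constant input bias. The present note proves this result by an energy balance almost as short as the one for PD control.

The second-order proof in \cite{ZSL} starts from a Lyapunov function with three free weights. It completes a square, solves a quadratic inequality for one weight, and obtains the gain condition from a discriminant. A sequel on state-dependent biases \cite{ZLS} uses the same family of functions, bounds the cross terms with Gershgorin's theorem, and adjusts a weight to cancel their constant part. The shortest earlier computation that we know is due to Eslamiat, Wang and Sanyal \cite[Th.~1]{EWS}, for the second-order loop on $SO(3)$ without bias. They take equal weights, expand the derivative, and regroup it into two squares.

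Our Lyapunov functions are not new: they belong to the families of \cite{ZSL}, and the second-order one, together with the formula for its derivative, corresponds to that of \cite{EWS}. The simplification comes from observing that, in a suitable variable, the two loops contain \emph{the same filter}. The second-order derivative is then a difference of squares, and no cross term has to be bounded, cancelled or regrouped. Relative to \cite{EWS} this saves one algebraic step; relative to \cite{ZSL,ZLS} it removes the whole search for weights. The filter also performs the invariance step, including when $k_i=k_d$, and the remaining assertions are proved once for both orders. Related changes of variable are known. Ferguson et al.\ \cite{FDOM} use momentum minus controller state as a coordinate for port-Hamiltonian systems, and Alvarez-Ramirez et al.\ \cite{ACK} rewrite PID control of manipulators as PD control with a first-order error estimator.

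We make precise three points that are informal in \cite{ZSL}. The error function has compact sublevel sets, ``stable'' means asymptotically stable, and the gain needed to attract a sublevel set depends on that set. These are the readings that the arguments of \cite{ZSL} support, and Section \ref{sec:ex} shows that the result becomes false if any one of them is dropped.

\section{PRELIMINARIES AND NOTATION}

\subsection{Systems and error functions on Lie groups}

Let $G$ be a finite-dimensional Lie group, with a scalar product $\cdot$ on its Lie algebra $\mathfrak g$. A curve $g(t)$ has left-invariant velocity $\xi=L_{g^{-1}}\dot g\in\mathfrak g$. The gradient $\grad\phi\in\mathfrak g$ of a function $\phi$ is defined by requiring $\dot\phi=\grad\phi\cdot\xi$ along all curves.

An \emph{error function} for a target $g_\star$ is a $C^2$ function $\phi:G\to[0,\infty)$ such that:
\begin{itemize}
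\item $\phi(g_\star)=0$, and $g_\star$ is the only local minimum;
\item the sets $\{\phi\le c\}$ are compact, which is automatic for compact $G$;
\item the infimum $\phi_c$ of $\phi$ over the critical points other than $g_\star$ is positive ($\phi_c=\infty$ if there are none).
\end{itemize}

We use two textbook facts about a locally Lipschitz autonomous system with a $C^1$ function $V$ satisfying $\dot V\le0$ \cite[Sec.~4.1--4.2]{Kha}. By Lyapunov's theorem, an equilibrium at a strict minimum of $V$ is Lyapunov stable. By LaSalle's principle, a solution confined to a compact set exists for all $t\ge0$ and converges to its limit set $\Omega$, which is nonempty and invariant, and $\dot V=0$ on $\Omega$.

\subsection{The PI and PID loops}

Fix $k_p,k_i>0$ and write the P or PD command as
\begin{equation}\label{eq:u}
u=-k_p\grad\phi-k_d\,\xi\,,
\end{equation}
with $k_d=0$ in the first-order case. For constant biases $\xi_B,F_B\in\mathfrak g$, the loops of \cite{ZSL} are
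\begin{align}
\xi&=u+k_i\xi_i+\xi_B\,, & \dot\xi_i&=u\,, \tag{PI}\\
\dot\xi&=u+k_iF_i+F_B\,, & \dot F_i&=u\,. \tag{PID}
\end{align}
Their states are $(g,\xi_i)$ and $(g,\xi,F_i)$. The \emph{target equilibrium} has $g=g_\star$, $\xi=0$, and $\xi_i=-\xi_B/k_i$, respectively $F_i=-F_B/k_i$.

\section{A COMMON FORM FOR THE PI / PID LOOPS}

In this section, we replace the integrator state by a variable that obeys the same equation in both loops.\vspace{2mm}

\noindent\textbf{Definition 1:} The \emph{filtered velocity} is $m=k_i\xi_i+\xi_B$ for (PI), and $m=\xi-F_i-F_B/k_i$ for (PID).\vspace{2mm}

Up to a constant factor, these are the quantities squared in the last terms of the Lyapunov functions of \cite{ZSL}. We take them as coordinates, so that the states become $(g,m)$ and $(g,\xi,m)$. For (PI) we have $\dot m=k_iu$ and $u=\xi-m$. For (PID), subtracting the two equations gives $\dot m=k_iF_i+F_B$. In both cases,
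\begin{equation}\label{eq:filter}
\dot m=k_i(\xi-m)\,,
\end{equation}
and the remaining equation of the loop is
\begin{equation}\label{eq:plant}
\xi=u+m\quad\text{for (PI)}\,,\qquad\qquad \dot\xi=u+\dot m\quad\text{for (PID)}\,.
\end{equation}
The bias now enters only through the initial value $m(0)$.

\section{CONVERGENCE ON LIE GROUPS}

\subsection{Basic result}

The following statement contains Propositions 1 and 2 of \cite{ZSL}.\vspace{2mm}

\noindent\textbf{Proposition 1:} Let $\phi$ be an error function, and consider (PI), or (PID) with $k_i\le k_d$. Then
\begin{equation}\label{eq:V}
V=k_p\phi+\frac{\|m\|^2}{2k_i}\,,\qquad\text{respectively}\qquad V=k_p\phi+\frac{\|\xi\|^2+\|m\|^2}{2}\,,
\end{equation}
is nonincreasing along solutions, and the following hold.
\begin{itemize}
\item[(a)] Every solution converges to the set where $\grad\phi=0$. For (PID), moreover, $\xi\to0$ and $F_i\to-F_B/k_i$.
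\item[(b)] Every solution with $V(0)<k_p\phi_c$ converges to the target equilibrium. In particular, suppose that $\phi(g(0))\le\phi_0<\phi_c$, the integrator starts at $0$, the bias has squared norm less than $B$, and, for (PID), $\|\xi(0)\|\le v$. Then it suffices that
\begin{equation}\label{eq:gains}
k_pk_i\ge\frac{B}{2(\phi_c-\phi_0)}\,,\qquad\text{respectively}\qquad k_p\ge\frac{v^2+(v+\sqrt B/k_i)^2}{2(\phi_c-\phi_0)}\,.
\end{equation}
\item[(c)] The target equilibrium is asymptotically stable, and no other equilibrium is. If $\phi$ has finitely many critical values, the other equilibria are unstable in the sense of Lyapunov.
\end{itemize}

\noindent\emph{Proof.} By \eqref{eq:filter} and \eqref{eq:plant} we have, for (PI) and (PID) respectively,
\begin{align}
\frac{d}{dt}\frac{\|m\|^2}{2k_i}&=u\cdot m=u\cdot\xi-\|u\|^2\,,\label{eq:e1}\\
\frac{d}{dt}\frac{\|\xi\|^2+\|m\|^2}{2}&=u\cdot\xi+(\xi+m)\cdot\dot m=u\cdot\xi+k_i\|\xi\|^2-k_i\|m\|^2\,.\label{eq:e2}
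\end{align}
Adding $k_p\dot\phi=-u\cdot\xi-k_d\|\xi\|^2$, which is \eqref{eq:u} multiplied by $\xi$, gives
\[
\dot V=-\|u\|^2\le 0\,,\qquad\text{respectively}\qquad\dot V=-(k_d-k_i)\|\xi\|^2-k_i\|m\|^2\le0\,.
\]

(a) The sublevel sets of $V$ are compact, so LaSalle's principle applies to every solution. Consider a motion inside its limit set $\Omega$. For (PI) it has $u\equiv0$. For (PID) it has $m\equiv0$, hence $\xi\equiv0$ by \eqref{eq:filter}, hence $u\equiv0$ by \eqref{eq:plant}. In both cases,
\begin{equation}\label{eq:omega}
\grad\phi=0\quad\text{and}\quad m=\xi\qquad\text{on }\Omega\,.
\end{equation}
For (PID) we also get $\xi\to0$ and $F_i+F_B/k_i=\xi-m\to0$.

(b) On $\Omega$ we have $k_p\phi\le V(0)<k_p\phi_c$, so \eqref{eq:omega} forces $g\equiv g_\star$ and then $m=\xi=0$. Under the stated initial conditions, $\|m(0)\|<\sqrt B$, respectively $\|m(0)\|<v+\sqrt B/k_i$, so \eqref{eq:gains} gives $V(0)<k_p\phi_c$.

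(c) The target equilibrium is the only zero of $V\ge0$, so it is Lyapunov stable, and by (b) it attracts a neighborhood. Any other equilibrium is its own limit set. By \eqref{eq:omega} it has $m=\xi=0$, hence a configuration $\bar g\ne g_\star$, which is not a local minimum of $\phi$. Move $\bar g$ to an arbitrarily close $g_0$ with $\phi(g_0)<\phi(\bar g)$, leaving the other state variables at $0$. The resulting solution has $\phi\le V(0)/k_p=\phi(g_0)$ forever, so it does not converge back. If there are finitely many critical values, let $c$ be the largest one below $\phi(\bar g)$. Then (a) gives $\limsup_{t\to\infty}\phi(g(t))\le c$ however close $g_0$ is to $\bar g$, which proves Lyapunov instability.\hfill$\square$\\

Identity \eqref{eq:e2} explains the gain condition. Think of $m$ as the velocity of a second body, which feels the uncompensated bias $k_iF_i+F_B=k_i(\xi-m)$ but not the PD command. Then $V$ is the total energy of the two bodies. Their common force supplies the power $k_i(\xi-m)\cdot(\xi+m)\le k_i\|\xi\|^2$, while the derivative action removes $k_d\|\xi\|^2$.

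If the sublevel sets of $\phi$ are not compact, the proof of (a) still applies to each solution whose configuration stays in a compact set.

\subsection{Direct extensions}

The same proof covers Corollary 3 and Proposition 4 of \cite{ZSL}, where the controller works in the left-invariant frame and the bias is constant in the right-invariant one. Write $\xi^r=Ad_g\xi$, and define $\grad^r\phi$ by $\dot\phi=\grad^r\phi\cdot\xi^r$. We use the standard rule $\frac{d}{dt}(Ad_g\chi)=Ad_g(\dot\chi+[\xi,\chi])$.

With $u^r=-k_p\grad^r\phi-k_d\xi^r$, the second-order loop is
\begin{equation}\label{eq:cross2}
\dot\xi^r=u^r+k_iAd_gF_i+F_B^r\,,\qquad \dot F_i=Ad_g^{-1}u^r-[\xi,F_i]\,.
\end{equation}
With $u=-k_p\grad\phi$ and $b=Ad_g^{-1}\xi_B^r$, the first-order loop is
\begin{equation}\label{eq:cross1}
\xi=u+k_i\xi_i+b\,,\qquad\dot\xi_i=u-[u,\xi_i]\,.
\end{equation}

\noindent\textbf{Corollary 2:} Let $\phi$ be an error function and $k_i\le k_d$. The (PID) conclusions of Proposition 1 hold for \eqref{eq:cross2}, with $\xi^r$, $Ad_gF_i$, $F^r_B$ in place of $\xi$, $F_i$, $F_B$.\vspace{2mm}

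\noindent\emph{Proof.} Since $\frac{d}{dt}(Ad_gF_i)=u^r$, these variables satisfy (PID). The proof of Proposition 1 does not distinguish left from right.\hfill$\square$\\

\noindent\textbf{Corollary 3:} Let $\phi$ be an error function, and assume that every $Ad_g$ preserves the scalar product. The (PI) conclusions of Proposition 1 hold for \eqref{eq:cross1}, with $b$ in place of $\xi_B$.\vspace{2mm}

\noindent\emph{Proof.} With $m=k_i\xi_i+b$ we still have $\xi=u+m$. From $\dot b=-[\xi,b]$ we get
\[
\dot m=k_iu-[u,m-b]-[u+m,b]=k_iu+[m,u-b]\,.
\]
Invariance of the scalar product makes the last bracket orthogonal to $m$, so \eqref{eq:e1} is unchanged. The state $(g_\star,0)$ is still an equilibrium, and $\|b\|=\|\xi_B^r\|$. The proof for (PI) uses nothing else.\hfill$\square$

\section{EXAMPLES}\label{sec:ex}

We first apply Proposition 1 to the two models of \cite{ZSL}, and then test its hypotheses on one-dimensional groups. Nothing in this section is needed for the proofs above.

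\subsection{Attitude and pose of a rigid body}

On $SO(3)$, take $\phi(Q)=\frac12\operatorname{tr}(I-Q)=1-\cos\theta$, where $\theta\in[0,\pi]$ is the rotation angle. The critical values are $0$ and $\phi_c=2$, so all equilibria except the target are Lyapunov unstable. Start with $\theta\le\theta_0<\pi$, the integrator at $0$, and a bias of squared norm less than $B$. The PI loop converges to the target if $2k_pk_i(1+\cos\theta_0)\ge B$. The PID loop, started at rest, does so if $k_i\le k_d$ and $2k_pk_i^2(1+\cos\theta_0)\ge B$.

On $SE(3)$, the function $\phi(Q)+\frac12\|p\|^2$ has compact sublevel sets and the same critical values. The same conditions apply with $1+\cos\theta_0-\frac12\|p(0)\|^2$, assumed positive, in place of $1+\cos\theta_0$.

\subsection{Limits of the statement}

\paragraph*{Compactness cannot be omitted.} Take (PI) on $G=\mathbb R$ with $\phi=g^2/(1+g^2)$, $k_p=k_i=1$, $g(0)=0$ and $m(0)=3$. Then $\dot g=m-\phi'$, $\dot m=-\phi'$ and $|\phi'|\le1$. As long as $m\ge2$, we have $\dot g\ge1$ and $\frac{d}{dt}(m+\phi)=\phi'(g)\,(\dot g-1)\ge0$, so $m\ge3-\phi>2$. Hence $m$ never reaches $2$ and $g\to\infty$, although $0$ is the only critical point.

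\paragraph*{The gains must depend on $\phi_0$.} Take (PI) on the circle with $\phi=1-\cos\theta$. At $(\theta,m)=(\pi,0)$ the Jacobian is $\left[\begin{smallmatrix}k_p&1\\k_ik_p&0\end{smallmatrix}\right]$. This is a saddle, and $(0,1)$ is not an eigenvector. Its stable curve therefore contains points with $\theta\ne\pi$ and $|m|$ arbitrarily small. Since $m(0)=\xi_B$ when $\xi_i(0)=0$, no fixed gains attract all of $\{\phi<\phi_c\}$ to the target for all biases with $\|\xi_B\|^2<B$.

\paragraph*{The bound $k_i\le k_d$ is sharp.} For (PID) on $\mathbb R$, the linearization at an equilibrium where $\phi''=h$ has characteristic polynomial
\begin{equation}\label{eq:char}
s^3+k_ds^2+(k_ph+k_ik_d)s+k_ik_ph\,.
\end{equation}
Take $\phi=g^2/2$ and $k_i>k_d>0$. By the Routh--Hurwitz criterion, the target is unstable once $k_p(k_i-k_d)>k_ik_d^2$. No weaker condition on positive $k_i,k_d$ can thus serve for all $k_p$.

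\paragraph*{Other equilibria can be Lyapunov stable.} For (PID) on $\mathbb R$, choose a smooth error function, strictly increasing in $|g|$, whose critical points accumulate at $g=1$ from both sides. There $h=0$, so \eqref{eq:char} has one zero root and two stable roots. A local center manifold is then a curve containing all nearby equilibria. These enclose $g=1$ on both sides, so that equilibrium is Lyapunov stable within the curve. When the remaining eigenvalues are stable, Lyapunov stability on a center manifold implies Lyapunov stability for the full system \cite[Ch.~1, Th.~2]{Carr}. The first sentence of (c) must therefore refer to asymptotic stability.

\section{CONCLUSIONS}

In the filtered velocity, the PI and PID loops of \cite{ZSL} share one equation and contain no bias. For error functions as defined in Section II, their convergence, stability and basin estimates follow from the one-line identities \eqref{eq:e1} and \eqref{eq:e2} and a single invariance argument. The PID result holds on the whole range $k_i\le k_d$, and the cases with a right-invariant bias follow under the same structural assumptions as in \cite{ZSL}. The argument relies on full actuation and on a global frame in which the bias is constant. Whether a similar filter exists for underactuated systems is left open.

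\end{document}
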